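# Privacy Amplification for the Gaussian Mechanism via Arbitrary Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output of the Gaussian mechanism is often clipped, quantized or sparsified before release. This discards information, but the resulting gain in privacy has been quantified only for particular compressors, often under data-dependent accounting. We give a worst-case answer for all compressors at once. If the input is placed on a sphere in $\mathbb R^d$ and given a *public* random rotation, then every $b$-bit compression of the noisy vector multiplies the Gaussian differential privacy (GDP) parameter by at most $\sqrt{1-2^{-2b/d}}$, up to explicit lower-order terms. This factor is attained. The result follows from a general principle: after a random rotation, the Fisher information per coordinate becomes a worst-case GDP guarantee whenever the norm of the score concentrates. A converse identifies the exact asymptotic amplification of every post-processing of the Gaussian mechanism. The guarantees hold with $L_2$ clipping, with subsampling, and with a rotation computable in near-linear time.

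## 1 Introduction

The Gaussian mechanism is the basic tool of differentially private learning. Its output is routinely reduced to signs, to a few bits per coordinate, or to its largest entries. The usual analysis invokes post-processing and charges the full privacy cost of the uncompressed vector, even when almost all of that vector is discarded.

Hu et al. (2024) showed that this can be wasteful. For the stochastic sign and for the rectified and truncated Gaussian mechanisms, they computed a Fisher information loss (FIL) curve $\eta(\cdot)$ that lies below the Gaussian value $1/\sigma$, and they found similar gains in per-instance privacy. Their guarantees depend on the dataset, so they cannot simply be published. Their per-instance accountant also needs $L_\infty$ clipping and full batches. They close by asking how compression in general can amplify privacy.

For a worst-case guarantee, the answer at first seems to be that it cannot. Consider the one-bit compressor that reports the sign of the first noisy coordinate. On inputs whose first coordinates are $\pm\Delta/2$, its outputs are as far apart in total variation as the uncompressed outputs. One bit is enough if it is aimed in the right direction.

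We show that a random rotation removes this obstruction, even when the adversary is told the rotation. The compressor no longer knows where to aim, and the most it can reveal is given by Shannon's rate–distortion function. Table 1 shows the size of the effect.

| Compressor | Post-processing | Theorem 4.2 | $\sqrt{1-2^{-2b/d}}$ |
|---|---|---|---|
| Any, 1 bit per coordinate | 1 | 0.873 | 0.866 |
| Any, 0.1 bit per coordinate | 1 | 0.363 | 0.360 |
| Top 1000 entries, 8-bit values | 1 | 0.165 | 0.163 |

*Table 1: GDP parameter in units of $\Delta/\sigma$ for $d=10^6$. The slack $\delta$ of Definition 2.1 is below $10^{-13}\Delta/\sigma$.*

**Contributions.**

1. We prove that a public rotation converts a bound on the norm of the score into worst-case GDP, for any mechanism with a smooth density (Theorem 4.1).
2. We deduce the factor $\sqrt{1-2^{-2b/d}}$ for every $b$-bit compressor and show that it is optimal at every rate (Theorem 4.2, Corollary 4.5).
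3. We characterize the asymptotic GDP parameter of every post-processing of the rotated Gaussian mechanism (Theorem 4.4).
4. We turn the FIL curves of Hu et al. into data-independent guarantees that support $L_2$ clipping and subsampling (Theorem 4.6, Proposition 5.1). A fast rotation gives the same GDP parameters (Theorem 5.2).

## 2 Background & Related Work

We write $|\cdot|$ for the Euclidean norm, $\phi$ and $\Phi$ for the standard normal pdf and cdf, and $Z$ for a standard Gaussian vector. The symbol $C$ denotes absolute constants. Throughout, $d\ge4$.

### 2.1 Differential Privacy (DP)

Let $\Gamma_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$, with $\Gamma_\mu(p)=1$ for $p\ge1$. For $\mu\ge0$ this is the best power of a level-$p$ test of $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$. It is concave and nondecreasing, and $\Gamma_\mu\circ\Gamma_{\mu'}=\Gamma_{\mu+\mu'}$.

**Definition 2.1.** A pair of distributions $P,Q$ is *$(\mu,\delta)$-GDP* if for every event $A$,
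$$P(A)\le\Gamma_\mu\big(Q(A)+\delta\big)+\delta,$$
and the same holds with $P$ and $Q$ exchanged.

The case $\delta=0$ is the $\mu$-GDP of Dong et al. (2022). The Gaussian mechanism with sensitivity $\Delta$ and noise scale $\sigma$ has $\mu=\Delta/\sigma$. By concavity the inequality extends to randomized tests, so it is preserved by post-processing. If $\mu$-GDP implies $(\epsilon,\delta')$-DP, then $(\mu,\delta)$-GDP implies $(\epsilon,\delta'+(1+e^\epsilon)\delta)$-DP.

### 2.2 Fisher Information Loss (FIL)

**Definition 2.2.** A *base mechanism* maps $x\in\mathbb R^d$ to an output $Y$ in a standard Borel space, with a density $p(y|x)$ that is positive and continuously differentiable in $x$. Its *score* is $S(x,y)=\nabla_x\log p(y|x)$.

The Fisher information matrix is $\mathbb E[SS^\top]$, and its trace is $\mathbb E|S|^2$. For a scalar mechanism, the FIL curve is given by $\eta(x)^2=\mathbb E\,S(x,Y)^2$. Hannun et al. (2021) and Guo et al. (2022) used Fisher information to bound the accuracy of unbiased reconstruction. It is a local and average quantity, and a small trace does not by itself give a small DP parameter.

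### 2.3 Compression-aware Privacy Mechanisms

Chen et al. (2023, 2024) obtain amplification by sampling coordinates before noise is added. Their sampling masks must stay secret. Jin et al. (2023) compute the privacy of particular scalar compressors, and treat vectors under coordinatewise bounds by a central limit theorem with error of order $d^{-1/2}$. They suggest, without proof, that sparsifying the Gaussian mechanism should also help. Jin and Dai (2025) quantify the gain for the sign compressor. Other works design a specific encoder that simulates or discretizes a given mechanism (Feldman and Talwar, 2021; Liu et al., 2024; Kalinin and Pagh, 2026). Public rotations are a standard way to flatten vectors before quantization (Agarwal et al., 2018). We know of no earlier DP amplification theorem for an arbitrary compressor.

Our proofs build on three earlier ideas. Barnes et al. (2020) showed that $b$ bits of a Gaussian observation have Fisher information of trace $O(b/\sigma^2)$. Gopi et al. (2022) used isoperimetry to show that a Lipschitz tilt of a strongly log-concave measure is GDP, and our Lemma A.1 is a spherical version that tolerates violations of the Lipschitz condition. Concentration of the log-likelihood as a function of a random input appears in work on generalization (Cummings et al., 2016).

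## 3 Privacy Mechanisms

**Post-processed Gaussian mechanisms.** Let $\mathcal C$ be any measurable map, possibly randomized, and let $Y=\mathcal C(x+\sigma Z)$. Relative to the law of $Y$ at $x=0$, its density is
$$p(y|x)=\mathbb E_0\big[e^{\langle x,Z\rangle/\sigma-|x|^2/2\sigma^2}\,\big|\,Y=y\big].$$
For almost every $y$ this is positive and smooth in $x$. Differentiating gives
$$\sigma S(x,y)=\mathbb E_x[Z\mid Y=y].\tag{1}$$
We call $\mathcal C$ a *$b$-bit compressor* if it has at most $2^b$ possible outputs.

**Lifting to a sphere.** Given a query value $\theta\in\mathbb R^{d-1}$ and a public radius $L>0$, put
$$a=\frac{(\theta,L)}{\sqrt{1+|\theta|^2/L^2}}\in\mathbb R^d .$$
Then $|a|=L$. Since $a$ is the Euclidean projection of $(\theta,L)$ onto a ball, the lift does not increase $L_2$ sensitivity. It adds one coordinate and softly clips $\theta$.

**Definition 3.1 (Rotated mechanism).** On input $a$, draw a Haar-random orthogonal matrix $U$, draw $Y\sim p(\cdot\,|\,Ua)$, and release $\mathcal R(a)=(U,Y)$.

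The recipient uses $U$ to decode. The base mechanism, including its compressor, is fixed before $U$ is drawn and is not given $U$.

Some control of the norm is necessary. For inputs of norms $r\pm\Delta/2$ with $r\to\infty$, the single bit $\mathbf 1\{|Ua+\sigma Z|>r\}$ reproduces the bad example of Section 1. Corollary 4.3 shows that the lift can be omitted when the noise vector is much longer than the input.

## 4 Privacy Amplification

**Setup.** Except in Corollary 4.3, $a$ and $a'$ are arbitrary vectors with $|a|=|a'|=L$ and $|a-a'|\le\Delta$. Let $X$ be uniform on the sphere of radius $L$, let $Y\sim p(\cdot|X)$, and write $S=S(X,Y)$. The law of $S$ does not depend on the data. All proofs are in the appendix.

### 4.1 From FIL to worst-case DP

**Theorem 4.1.** *For every base mechanism and every $\Lambda\ge0$, the pair $\mathcal R(a),\mathcal R(a')$ is $(\mu,\delta)$-GDP with*
$$\mu=\frac{\Delta\Lambda}{\sqrt{d-3}},\qquad\delta=\frac{\Delta}{2\sqrt{d-3}}\;\mathbb E\big(|S|-\Lambda\big)_+ .$$

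When $|S|$ concentrates, we can take $\Lambda^2\approx\mathbb E|S|^2$. Then $\mu^2$ is essentially $\Delta^2$ times the Fisher information per coordinate. The theorem needs neither independence between coordinates nor a small $\Delta$.

The idea of the proof is to condition on the rotated midpoint of $a$ and $a'$. Their rotated difference is then uniform on a sphere of dimension $d-2$. The score bounds the gradient of the log-likelihood on this sphere, and isoperimetry turns that bound into a bound on the power of every test.

### 4.2 Privacy amplification for arbitrary compressors

**Theorem 4.2.** *Let the base mechanism be $\mathcal C(x+\sigma Z)$ for any $b$-bit compressor $\mathcal C$. For $t>0$ put*
$$\kappa=1-\exp\Big(-\frac{2(b\ln2+t)}{d-2}\Big),\qquad\gamma=\frac{\sqrt d+\sqrt{2t}}{\sqrt{d-3}} .$$
*Then, for every $L$, the pair $\mathcal R(a),\mathcal R(a')$ is $(\mu,\delta)$-GDP with*
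$$\mu=\gamma\sqrt\kappa\,\frac\Delta\sigma,\qquad\delta=\gamma e^{-t}\,\frac\Delta\sigma .$$

Table 1 uses $t=30$. The theorem includes deterministic compressors, for which the Gaussian noise is the only randomness hidden from the adversary.

The next result covers the pipeline that rotates, adds noise and compresses, with no lift.

**Corollary 4.3.** *Let $\mathcal C$ be a $b$-bit compressor and let $1\le t\le d$. Suppose only that $|a|,|a'|\le\alpha\sigma\sqrt d$ and $|a-a'|\le\Delta$. Then $\mathcal R(a),\mathcal R(a')$ is $(\mu,\delta)$-GDP with*
$$\mu=\frac\Delta\sigma\Big(\sqrt{1-2^{-2b/d}}+C\alpha^{2/3}+C\sqrt{t/d}\Big),\qquad\delta=Ce^{C\Delta^2/\sigma^2-t}.$$

### 4.3 Exact amplification in high dimension

Fix $\sigma,\Delta>0$ and let $d\to\infty$, with $L\to\infty$ and $|a-a'|\to\Delta$. For each $d$, take an arbitrary post-processing $\mathcal C_d$. Let $\beta_d(p)$ be the best power of a level-$p$ test of $\mathcal R(a)$ against $\mathcal R(a')$. The order of $a$ and $a'$ is immaterial, because a reflection exchanges them. We call the sequence *asymptotically $\mu$-GDP* if $\limsup_d\beta_d(p)\le\Gamma_\mu(p)$ for all $p\in(0,1)$.

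**Theorem 4.4.** *Let $K_d=\sigma|S|/\sqrt d$ and $\kappa\in[0,1]$, and put $\mu=\sqrt\kappa\,\Delta/\sigma$.*

1. *The sequence is asymptotically $\mu$-GDP if and only if $(K_d-\sqrt\kappa)_+\to0$ in probability.*
2. *If $K_d\to\sqrt\kappa$ in probability, then $\beta_d(p)\to\Gamma_\mu(p)$ for every $p\in(0,1)$.*

Theorem 4.1 therefore gives the best asymptotic GDP parameter for every post-processing. Applying this to good source codes shows that Theorem 4.2 is sharp.

**Corollary 4.5.** *Let $R>0$, and suppose also that $L=o(\sqrt d)$. There are deterministic $\lceil Rd\rceil$-bit compressors for which $\beta_d\to\Gamma_\mu$ on $(0,1)$, with $\mu=\sqrt{1-2^{-2R}}\,\Delta/\sigma$.*

### 4.4 Privacy amplification via bounded support

Now apply one scalar mechanism independently to every coordinate. It may be any post-processing of $\mathcal N(x,\sigma^2)$, such as the sign, a quantizer, or rectification (clipping to an interval). It may also be the truncated Gaussian, that is, $\mathcal N(x,\sigma^2)$ conditioned on a fixed interval. Let $\eta$ be its FIL curve.

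**Theorem 4.6.** *Put $\tau=L/\sqrt d$ and $\bar\eta^2=\mathbb E_{x\sim\mathcal N(0,\tau^2)}\,\eta(x)^2$. For $1\le t\le d$, the pair $\mathcal R(a),\mathcal R(a')$ is $(\mu,\delta)$-GDP with*
$$\mu^2=\Delta^2\bar\eta^2+C\,\frac{\Delta^2}{\sigma^2}\Big(1+\frac\tau\sigma\Big)\sqrt{\frac td},\qquad\delta=3e^{-t}\,\frac\Delta\sigma .$$
*In the setting of Section 4.3, suppose that the scalar mechanism is a fixed post-processing and that $\tau$ converges to a finite limit. Then $\beta_d\to\Gamma_{\Delta\bar\eta}$ on $(0,1)$, where $\bar\eta$ is evaluated at that limit.*

The worst-case guarantee is thus a Gaussian average of the curves computed by Hu et al. Even their gains in the tails contribute, with a weight set by the public radius $L$. As $\tau\to0$, the factor $\sigma\bar\eta$ tends to $\sqrt{2/\pi}\approx0.80$ for the sign, and to about $0.54$ for truncation to $[-\sigma,\sigma]$.

## 5 Accounting for Private SGD

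### 5.1 $L_2$ clipping and subsampling

Consider $T$ adaptive steps. Each step draws a Poisson sample at rate $q$, clips per-example gradients to $L_2$ norm $\Delta$, lifts their sum, and applies $\mathcal R$ with a fresh rotation.

**Proposition 5.1.** *Suppose $\mathcal R(a),\mathcal R(a')$ is $(\mu,\delta)$-GDP for all $a,a'$ on the sphere with $|a-a'|\le\Delta$. Suppose also that*
$$\mathcal N(0,1)^{\otimes T}\quad\text{and}\quad\big((1-q)\mathcal N(0,1)+q\,\mathcal N(\mu,1)\big)^{\otimes T}$$
*are $(\epsilon,\delta')$-indistinguishable. Then the whole transcript, including the rotations, is $(\epsilon,\delta'+(1+e^\epsilon)T\delta)$-DP under addition or removal of one example.*

One can therefore run a standard accountant for DP-SGD (Abadi et al., 2016) with noise multiplier $1/\mu$ in place of $\sigma/\Delta$.

### 5.2 Fast rotations

A dense Haar matrix is too expensive for large models. Let $k$ divide $d$, padding with zeros if needed, and set
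$$U=B_m\cdots B_1HD .$$
Here $D$ is a diagonal matrix of random signs, and $H$ is the orthogonal discrete cosine transform, whose entries are at most $\sqrt{2/d}$ in absolute value. Each $B_i$ independently partitions the coordinates at random into blocks of size $k$ and applies an independent Haar rotation to each block.

**Theorem 5.2.** *Let $\zeta\in(0,1/2)$, $k\ge C\log^2(d/\zeta)$ and $m=\lceil\log_2(4/\zeta)\rceil$. Suppose the Fisher information matrix of the base mechanism is at most $\sigma^{-2}I$ everywhere. If $|a|=|a'|=L$ and $\mathcal R(a),\mathcal R(a')$ is $(\mu,\delta)$-GDP with a Haar rotation, then it is $(\mu,\delta+L\zeta/2\sigma)$-GDP with this $U$.*

All mechanisms in Sections 4.2–4.4 satisfy the hypothesis. With $k$ of the smallest permitted order, $U$ and $U^\top$ can be applied in time $O(d\log^3(d/\zeta))$.

## 6 Privacy-utility Tradeoff

The uncompressed Gaussian mechanism achieves $\mu$-GDP with mean squared error $d\Delta^2/\mu^2$. The next result compares compressed mechanisms with this benchmark.

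**Proposition 6.1.** *Work in the setting of Section 4.3.*

1. *If a sequence of post-processings is asymptotically $\mu$-GDP with $\mu>0$, then every estimator $\hat a(U,Y)$ that is unbiased near $a$ on the sphere satisfies $\mathbb E|\hat a-a|^2\ge(1-o(1))\,d\Delta^2/\mu^2$.*
2. *If $L=o(\sqrt d)$, then every fixed scalar post-processing with $\eta(0)>0$ attains this bound, with $\mu=\Delta\eta(0)$.*

When noise dominates the signal, the amplification pays exactly for the error caused by scalar compression. For example, the one-bit stochastic sign asymptotically matches the full-precision Gaussian mechanism in both privacy and accuracy. For unbiased estimation, no post-processing does better.

## 7 Conclusion & Future Work

After a public rotation, the norm of the score determines the asymptotic privacy of a post-processed Gaussian mechanism. This gives a sharp amplification law for all compressors and worst-case guarantees for bounded-support mechanisms.

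Two questions remain open. Error feedback carries earlier noisy vectors into later steps and is not covered by Proposition 5.1. Proposition 6.1 does not address biased estimators, for which bounded support may still improve accuracy. We have not evaluated these mechanisms empirically.

## Broader Impact

The privacy parameters in this paper do not depend on the data and can be published. They require the uncompressed vector to stay secret. They also require each rotation to be drawn independently of the current input and compressor.

## A Proof of Theorem 4.1

Let $\omega$ be the uniform probability measure on the unit sphere $\mathbb S^n$, where $n\ge2$, and put $c=\sqrt{n-1}$. We use the Gaussian form of the isoperimetric inequality (Bakry and Ledoux, 1996): a set of measure $p$ with smooth boundary has $\omega$-perimeter at least $c\,\phi(\Phi^{-1}(p))$.

**Lemma A.1.** *Let $f:\mathbb S^n\to(0,\infty)$ be continuously differentiable and let $\lambda\ge0$. For every Borel set $A$,*
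$$\int_Af\,d\omega\le\Gamma_{\lambda/c}(\omega(A))\int f\,d\omega+\frac1c\int\big(|\nabla f|-\lambda f\big)_+\,d\omega .$$

*Proof.* We may assume $0<\omega(A)<1$. Both sides are continuous in the $C^1$ norm of $f$, so we may also assume that $f$ is a polynomial that is not constant on the sphere. Its level sets are then null, and $F(z)=\omega(f\le z)$ is continuous and strictly increasing on the range of $f$.

Put $u=F^{-1}\circ\Phi$ and $\xi=\Phi^{-1}(F(f))$. The function $u$ is bounded, continuous and increasing. Under $\omega$, the variable $\xi$ is standard normal and $f=u(\xi)$ almost everywhere. Apply the coarea formula, then isoperimetry to the sets $\{f\le z\}$, and substitute $z=u(s)$. For every Borel function $g\ge0$ this gives
$$c\int_{\mathbb R}g(s)\phi(s)\,du(s)\le\int g(\xi)\,|\nabla f|\,d\omega .\tag{2}$$

Let $\ell=\lambda/c$, and choose $s_0$ with $1-\Phi(s_0)=\omega(A)$. Put $\pi_0=\Gamma_\ell(\omega(A))=1-\Phi(s_0-\ell)$. We take $g$ to be a solution of Stein's equation for a half-line:
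$$g(s)=\frac{\Phi(\min(s,s_0)-\ell)\,\big(1-\Phi(\max(s,s_0)-\ell)\big)}{\phi(s-\ell)} .$$
A square contains its inscribed disc, so $(2\Phi(s)-1)^2\ge1-e^{-s^2/2}$. Hence $\Phi(s)(1-\Phi(s))\le e^{-s^2/2}/4\le\phi(s)$, and therefore $0\le g\le1$.

The function $g$ is continuous. For $s\ne s_0$, differentiation gives $g'-(s-\ell)g=\pi_0-\mathbf 1_{s>s_0}$, that is,
$$(g\phi)'=(\pi_0-\mathbf 1_{s>s_0}-\ell g)\,\phi .$$
Among sets of measure $\omega(A)$, the set $\{\xi>s_0\}$ maximizes the integral of $f$. Integrating by parts and using (2), we get
$$\begin{aligned}
\int_Af\,d\omega-\pi_0\int f\,d\omega&\le\int u\,(\mathbf 1_{s>s_0}-\pi_0)\,\phi\,ds\\
&=\int g\phi\,du-\ell\int gu\phi\,ds\\
&\le\frac1c\int g(\xi)\big(|\nabla f|-\lambda f\big)\,d\omega .
\end{aligned}$$
The lemma follows because $0\le g\le1$. ∎

*Proof of Theorem 4.1.* Assume $a\ne a'$. Since $|a|=|a'|$, there are orthonormal vectors $e_1,e_2$ with
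$$a=re_1+he_2,\qquad a'=re_1-he_2,\qquad 0<h\le\Delta/2 .$$
Let $W=Ue_1$ and $V=Ue_2$. The conditional law of $U$ given $(W,V,Y)$ is the same for both inputs. It therefore suffices to compare the laws $P$ and $Q$ of $(W,V,Y)$ under $a$ and $a'$.

Given $W=w$, the vector $V$ has the uniform law $\omega_w$ on the unit sphere of $w^\perp$. This sphere has dimension $d-2$, so $c=\sqrt{d-3}$. Put $f_{w,y}(v)=p(y\,|\,rw+hv)$. Relative to the product of the law of $(W,V)$ and the reference measure of $Y$, the densities of $P$ and $Q$ are $f_{w,y}(v)$ and $f_{w,y}(-v)$. These have the same average over $v$. Let $M$ be the probability measure whose density is this average.

The spherical gradient satisfies $|\nabla f_{w,y}|\le h|S|f_{w,y}$. Apply Lemma A.1 with $\lambda=h\Lambda$ to each $(w,y)$-section of an event $A$. Then integrate over $(w,y)$, using Jensen's inequality for the concave function $\Gamma_{\mu/2}\ge\Gamma_{\lambda/c}$. Since $Ua$ is uniform on the sphere of radius $L$,
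$$P(A)\le\Gamma_{\mu/2}(M(A))+\frac hc\,\mathbb E(|S|-\Lambda)_+\le\Gamma_{\mu/2}(M(A))+\delta .$$
The same argument gives $Q(A^c)\le\Gamma_{\mu/2}(M(A^c))+\delta$. On $[0,1]$ the inverse of $\Gamma_{\mu/2}$ is $p\mapsto1-\Gamma_{\mu/2}(1-p)$, so this rearranges to
$$M(A)\le\Gamma_{\mu/2}(Q(A)+\delta).$$
Combining the two bounds gives $P(A)\le\Gamma_\mu(Q(A)+\delta)+\delta$. The other direction is symmetric. ∎

## B Proofs of Theorem 4.2 and Corollary 4.3

Define $\chi(s)=\sqrt{1-e^{-2s/(d-2)}}$. This function is concave, increasing and at most $1$.

**Lemma B.1.** *If a probability measure $\nu$ on $\mathbb S^{d-1}$ has mean $m$, then $|m|\le\chi(\mathrm{KL}(\nu\|\omega))$.*

*Proof.* If $|m|=1$, then $\nu$ is a point mass and the divergence is infinite. Otherwise the Poisson kernel $(1-|m|^2)/|v-m|^d$ is a probability density with respect to $\omega$. Also $\mathbb E_\nu|v-m|^2=1-|m|^2$. By Gibbs' and Jensen's inequalities,
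$$\mathrm{KL}(\nu\|\omega)\ge\ln(1-|m|^2)-\frac d2\,\mathbb E_\nu\ln|v-m|^2\ge-\frac{d-2}2\ln(1-|m|^2).\qquad∎$$

*Proof of Theorem 4.2.* Fix $x$ and an output $y$ of probability $p_y>0$. Given $y$, the noise $Z$ has density at most $1/p_y$ relative to its prior. Its KL divergence from the prior is therefore at most $\ln(1/p_y)$.

Write $Z=\rho\Theta$ with $\rho=|Z|$. Under the prior, $\Theta$ is uniform and independent of $\rho$. The chain rule gives
$$\mathbb E\big[\mathrm{KL}(\mathrm{law}(\Theta\mid\rho,y)\,\|\,\omega)\,\big|\,y\big]\le\ln(1/p_y).$$
Let $r=\sqrt d+\sqrt{2t}$. By (1), Lemma B.1 and the concavity of $\chi$,
$$\sigma|S(x,y)|\le\mathbb E\Big[\rho\,\big|\mathbb E[\Theta\mid\rho,y]\big|\,\Big|\,y\Big]\le r\,\chi\big(\ln(1/p_y)\big)+\mathbb E[(\rho-r)_+\mid y].$$

The outputs with $p_y<2^{-b}e^{-t}$ have total probability at most $e^{-t}$. Every other output has $\chi(\ln(1/p_y))\le\sqrt\kappa$. Gaussian concentration gives
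$$\mathbb E(\rho-r)_+\le\int_{\sqrt{2t}}^\infty e^{-s^2/2}\,ds\le\sqrt{\pi/2}\;e^{-t}\le re^{-t}.$$
Consequently, for every $x$,
$$\mathbb E\big(\sigma|S|-r\sqrt\kappa\big)_+\le2re^{-t}.\tag{3}$$
Now apply Theorem 4.1 with $\Lambda=r\sqrt\kappa/\sigma$. ∎

*Proof of Corollary 4.3.* Assume $a\neq a'$. We may also assume that $\alpha$ and $t/d$ are below a small absolute constant, since otherwise the claim follows from post-processing.

Put $\sigma_0=\sigma\alpha^{1/3}$ and $\sigma_1^2=\sigma^2-\sigma_0^2$. The mechanism has the same law as the one that adds $\sigma_0W$ to the input, for a standard Gaussian $W$, and then runs $\mathcal R$ with noise scale $\sigma_1$. Condition on $W$. The two inputs become $x=a+\sigma_0W$ and $x'=a'+\sigma_0W$.

Let $\bar a=(a+a')/2$, and let $e$ be the unit vector along $a-a'$. With probability at least $1-3e^{-t}$, we have $|\langle e,W\rangle|\le\sqrt{2t}$ and $|W|\ge\sqrt d/2$. Also $|\bar a|\le\alpha^{2/3}\sigma_0\sqrt d\le\sigma_0\sqrt d/4$. On this event,
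$$\big||x|-|x'|\big|=\frac{|\langle x-x',x+x'\rangle|}{|x|+|x'|}\le\Delta\,\frac{|\langle e,\bar a+\sigma_0W\rangle|}{|\bar a+\sigma_0W|}\le4\Delta\big(\alpha^{2/3}+\sqrt{2t/d}\big)=:h .$$

Say $|x|\ge|x'|$, and let $x''$ be the projection of $x$ onto the ball of radius $|x'|$. By post-processing, the outputs on $x$ and $x''$ are $(h/\sigma_1,0)$-GDP.

The vectors $x''$ and $x'$ have equal norms and are at distance at most $\Delta$. By Theorem 4.2 with $2t$ in place of $t$, their outputs are $(\mu_1,\delta_1)$-GDP, where
$$\mu_1\le\frac\Delta\sigma\Big(\sqrt{1-2^{-2b/d}}+C\alpha^{2/3}+C\sqrt{t/d}\Big),\qquad\delta_1\le\min\Big(1,\;Ce^{-2t}\frac\Delta\sigma\Big).$$
Each $\Gamma_\mu$ is subadditive. Chaining the two bounds therefore shows that the outputs on $x$ and $x'$ are $(\mu_2,2\Gamma_{\mu_2}(\delta_1))$-GDP, where $\mu_2=\mu_1+h/\sigma_1\le C\Delta/\sigma$. By Cauchy–Schwarz, $\Gamma_{\mu_2}(\delta_1)\le e^{\mu_2^2/2}\sqrt{\delta_1}$. Finally, average over $W$ using concavity, and add $3e^{-t}$ for the exceptional event. ∎

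## C Proofs of Theorem 4.4 and Corollary 4.5

Rescale so that $\sigma=1$. By (1), $K_d^2\le\mathbb E[\,|Z|^2/d\mid X,Y]$. Hence the variables $K_d^2$ are uniformly integrable and have mean at most $1$.

*Proof of Theorem 4.4.*

**Sufficiency in part 1.** Uniform integrability gives $\mathbb E(K_d-\sqrt\kappa)_+\to0$. Apply Theorem 4.1 with $\Lambda=\sqrt{\kappa d}$.

**A test based on the score.** Work under input $a$, so that $X=Ua$ and $Y=\mathcal C_d(X+Z)$. Put $v=U(a'-a)$. Weighting the joint law by $\exp(\langle v,Z\rangle-|v|^2/2)$ gives $(U,Y)$ its law under $a'$. We have
$$v=-\frac{|v|^2}{2L}\cdot\frac XL+\Delta_dV,$$
where $\Delta_d\to\Delta$. Given $(X,Z,Y)$, the vector $V$ is uniform on the unit sphere of $X^\perp$. Since $L\to\infty$, the first term contributes $o(1)$ in probability to $\langle v,Z\rangle$.

Let $S_\perp$ and $Z_\perp$ be the projections of $S$ and $Z$ onto $X^\perp$. By (1), $\mathbb E|S-S_\perp|^2\le1$. Let $n=S_\perp/|S_\perp|$. When $S_\perp=0$, let $n$ be a measurable choice of unit vector in $X^\perp$. Define
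$$T_d=\sqrt d\,\langle V,n\rangle,\qquad\xi_d=\langle Z,n\rangle/\sqrt d .$$
For the fixed pair $a,a'$, the statistic $T_d$ is a function of $(U,Y)$. Moreover $\mathbb E\xi_d^2\le1$, and
$$\mathbb E[\xi_d\mid X,Y]=|S_\perp|/\sqrt d=K_d+o(1)\quad\text{in }L^2.\tag{4}$$

Every subsequence has a further subsequence along which $\xi_d$ converges in law to some $\xi\in[-1,1]$. Work along such a subsequence. Represent $V$ as $G/|G|$, where $G$ is a standard Gaussian in $X^\perp$. Given $(X,Z,Y)$, the pair
$$\big(\langle G,n\rangle,\ \langle G,Z\rangle/\sqrt d\big)$$
is centered Gaussian, with variances $1$ and $|Z_\perp|^2/d$ and covariance $\xi_d$. Both $|G|^2/d$ and $|Z_\perp|^2/d$ tend to $1$ in probability. Hence
$$(T_d,\langle v,Z\rangle)\Rightarrow(N_1,\Delta N_2),$$
where, given $\xi$, the variables $N_1,N_2$ are jointly standard normal with correlation $\xi$.

The limiting weight $e^{\Delta N_2-\Delta^2/2}$ has mean one. By Le Cam's first and third lemmas (van der Vaart, 1998, Chapter 6), the limit law of $T_d$ under $a'$ is the law of $N_1$ under this weight. That is the law of $N+\Delta\xi$, with $N$ standard normal and independent of $\xi$. Thresholding $T_d$ gives, along the subsequence,
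$$\liminf\beta_d(\Phi(-s))\ge\mathbb E\,\Phi(\Delta\xi-s)\qquad\text{for all }s\in\mathbb R.\tag{5}$$

**Necessity in part 1.** Suppose the sequence is asymptotically $\Delta\sqrt\kappa$-GDP. Then (5) gives $\mathbb E\,\Phi(\Delta\xi-s)\le\Phi(\Delta\sqrt\kappa-s)$ for all $s$. Whenever $z'>z$, the ratio $\Phi(z'-s)/\Phi(z-s)$ tends to infinity with $s$. It follows that $\xi\le\sqrt\kappa$ almost surely.

This holds for every subsequential limit, so $\mathbb E(\xi_d-\sqrt\kappa)_+\to0$. By (4) and Jensen's inequality, $\mathbb E(K_d-\sqrt\kappa)_+\to0$.

**Part 2.** Part 1 gives the upper bound on $\beta_d$, and the preceding argument gives $\xi\le\sqrt\kappa$. By (4) and uniform integrability, $\mathbb E\xi=\sqrt\kappa$. So $\xi=\sqrt\kappa$ almost surely, and (5) is the matching lower bound. ∎

*Proof of Corollary 4.5.* Put $\kappa=1-2^{-2R}$. The Gaussian rate–distortion theorem (Cover and Thomas, 2006, Chapter 10) provides sets $\mathcal A_d\subset\mathbb R^d$ of at most $2^{\lceil Rd\rceil}$ points with
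$$\mathbb E\,\mathrm{dist}(Z,\mathcal A_d)^2\le(2^{-2R}+o(1))\,d .$$
Let $\mathcal C_d$ return a nearest point of $\mathcal A_d$. By the triangle inequality, $|Z-Y|\le\mathrm{dist}(Z,\mathcal A_d)+2L$. Since $S=\mathbb E[Z\mid X,Y]$ is the best mean-square predictor of $Z$ from $(X,Y)$,
$$\mathbb EK_d^2=1-\mathbb E|Z-S|^2/d\ge1-\mathbb E|Z-Y|^2/d\ge\kappa-o(1).$$
On the other hand, (3) with $t=\sqrt d$ and uniform integrability give $\mathbb E(K_d^2-\kappa)_+\to0$. Together these imply $K_d^2\to\kappa$ in $L^1$. Apply part 2 of Theorem 4.4. ∎

## D Proof of Theorem 4.6

*Proof.* Rescale so that $\sigma=1$. Let $s$ be the scalar score and put $J=\eta^2$. We first show two facts:

- $\mathbb E_xe^{\lambda s}\le e^{\lambda^2/2}$ for all $x$ and $\lambda$, and $0\le J\le1$.
- $J$ is $C$-Lipschitz.

For a post-processing, the first fact follows from (1) and Jensen's inequality. For the second, note that $1-J(x)$ is the least mean squared error in estimating $x+Z$ from $Y$. Use the estimator that is optimal at $x$ when the input is $x+h$, and change measure. This gives
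$$1-J(x+h)\le\mathbb E_x\big[(Z-s)^2e^{hZ-h^2/2}\big]\le1-J(x)+C\sqrt{e^{h^2}-1}.$$
The last step uses Cauchy–Schwarz and $\|Z-s\|_4\le2\|Z\|_4$. Exchanging $x$ and $x+h$ and taking $h$ small gives the Lipschitz bound.

The truncated Gaussian is an exponential family in $x$, with some log-partition function $A$. We have $s=Y-A'(x)$ and $A''=J\le1$ (Hu et al., 2024, Theorem 4.2). Hence
$$\ln\mathbb E_xe^{\lambda s}=A(x+\lambda)-A(x)-\lambda A'(x)\le\lambda^2/2 .$$
It follows that $|J'|=|\mathbb E_xs^3|\le C$.

Now write $X=\tau\sqrt d\,G/|G|$ for a standard Gaussian vector $G$. Each of the following bounds fails with probability at most $2e^{-2t}$.

1. $\big||S|^2-\sum_jJ(X_j)\big|\le C\sqrt{dt}$. This is Bernstein's inequality given $X$, since the squared scores are independent and subexponential and $t\le d$.
2. $\big|\sum_jJ(X_j)-\sum_jJ(\tau G_j)\big|\le C\tau\sqrt{dt}$. This follows from the Lipschitz bound and the concentration of $|X-\tau G|=\tau\big||G|-\sqrt d\big|$.
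3. $\big|\sum_jJ(\tau G_j)-d\bar\eta^2\big|\le\sqrt{dt}$. This is Hoeffding's inequality.

Therefore
$$\Pr\Big[\big||S|^2-d\bar\eta^2\big|>C(1+\tau)\sqrt{dt}\Big]\le6e^{-2t}.\tag{6}$$
Take $\Lambda^2=d\bar\eta^2+C(1+\tau)\sqrt{dt}$. Since $\mathbb E|S|^2\le d$, Cauchy–Schwarz gives $\mathbb E(|S|-\Lambda)_+\le\sqrt{6d}\,e^{-t}$. Theorem 4.1 yields the stated parameters, using $d/(d-3)\le1+12/d\le4$.

For the last assertion, use (6) with $t=\sqrt d$ and part 2 of Theorem 4.4. ∎

## E Proof of Proposition 5.1

*Proof.* Assume $\delta<1$. Form $Q^\circ$ from $\mathcal N(0,1)$ by moving its upper tail of mass $\delta$ to a new point $-\infty$. Form $P^\circ$ from $\mathcal N(\mu,1)$ by moving its lower tail of mass $\delta$ to a new point $+\infty$. Threshold tests of $Q^\circ$ against $P^\circ$ achieve power $\min\{1,\Gamma_\mu(p+\delta)+\delta\}$ at level $p$.

By Blackwell's theorem (Blackwell, 1953), a pair of distributions is a post-processing of any pair that has at least as much power at every level. So every $(\mu,\delta)$-GDP pair is the image of $(Q^\circ,P^\circ)$ under a single Markov kernel.

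Fix datasets $\mathcal D$ and $\mathcal D\cup\{z\}$ and a history of outputs. For each batch $B\subseteq\mathcal D$, the lifted sums for $B$ and $B\cup\{z\}$ are within distance $\Delta$. Hence some kernel maps $Q^\circ$ and $P^\circ$ to the corresponding output laws. Average these kernels over the Poisson sample $B$. The averaged kernel maps $Q^\circ$ to the law of the step on $\mathcal D$, and it maps $(1-q)Q^\circ+qP^\circ$ to the law of the step on $\mathcal D\cup\{z\}$.

This holds for every history. Under adaptive composition, dominating pairs multiply (Dong et al., 2022; Zhu et al., 2022). The two transcripts are thus dominated by
$$(Q^\circ)^{\otimes T}\quad\text{and}\quad\big((1-q)Q^\circ+qP^\circ\big)^{\otimes T}.$$
Each product is within total variation $T\delta$ of its Gaussian counterpart, which costs an additional $(1+e^\epsilon)T\delta$. ∎

## F Proof of Theorem 5.2

A *frame* is a matrix with two orthonormal columns. The map $HD$ is the flattening step of Ailon and Chazelle (2009). The coupling below is a block analogue of contractive couplings for Kac's walk (Pillai and Smith, 2017).

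**Lemma F.1.** *For every $d\times2$ frame $F$, there is a coupling of $UF$ with a uniform frame $F^*$ such that $\mathbb E\|UF-F^*\|_{\mathrm F}^2\le\zeta^2$.*

*Proof.* Let $\ell$ be a large constant times $\log(d/\zeta)$. Call a frame *flat* if each of its rows has squared norm at most $\ell/d$. Call it *balanced* for a partition if the $2\times2$ Gram matrix $G_B$ of every block satisfies
$$\frac k{2d}I\preceq G_B\preceq\frac{3k}{2d}I .$$
We use three estimates.

1. The entries of $HDF$, and those of a uniform frame, are sub-Gaussian with variance proxy at most $2/d$. Each of these frames is therefore flat except with probability $4de^{-\ell/8}$.
2. A flat frame is balanced for a random partition except with probability $6de^{-k/(C\ell)}$. Indeed, $\mathbb EG_B=(k/d)I$. Each entry of $G_B$ is a sum of $k$ terms sampled without replacement, each of size at most $\ell/d$ and second moment at most $\ell/d^2$. Apply Bernstein's inequality with deviation $k/(4d)$. It is valid without replacement by Hoeffding (1963).
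3. After the blocks of a balanced frame are rotated, its entries are sub-Gaussian with variance proxy at most $3/(2d)$. The result is flat except with probability $4de^{-\ell/8}$.

Run two chains, $F_i$ from $HDF$ and $F_i^*$ from a uniform frame, using the same partitions. A Haar rotation of a block with Gram matrix $G_B$ has the law of $W_BG_B^{1/2}$, where $W_B$ is a uniform $k\times2$ frame. Use the same $W_B$ in both chains. Then $F_m$ has the law of $UF$, and $F_m^*$ is uniform.

If both frames are balanced before step $i$, then
$$\|F_i-F_i^*\|_{\mathrm F}^2=\sum_B\big\|G_B^{1/2}-(G_B^*)^{1/2}\big\|_{\mathrm F}^2\le\frac d{2k}\sum_B\|G_B-G_B^*\|_{\mathrm F}^2 .$$
Here we used that the matrix square root is $1/(2\sqrt\lambda)$-Lipschitz in Frobenius norm on matrices that are at least $\lambda I$.

Let $r_j,r_j^*\in\mathbb R^2$ be the rows before the step, and put $E_j=r_jr_j^\top-r_j^*r_j^{*\top}$. Both matrices are frames, so $\sum_jE_j=0$. If both are flat, averaging over the partition gives
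$$\mathbb E\sum_B\Big\|\sum_{j\in B}E_j\Big\|_{\mathrm F}^2=\Big(1-\frac{k-1}{d-1}\Big)\sum_j\|E_j\|_{\mathrm F}^2\le\frac{4\ell}d\,\|F_{i-1}-F_{i-1}^*\|_{\mathrm F}^2 .$$

Let $\mathcal G_i$ be the event that both chains are flat and balanced before each of the first $i$ steps. The last two displays show that $\mathbb E[\|F_i-F_i^*\|_{\mathrm F}^2\mathbf 1_{\mathcal G_i}]$ shrinks by a factor $2\ell/k\le1/4$ at each step. With large enough constants in $\ell$ and $k$, the three estimates give $\Pr[\mathcal G_m^c]\le\zeta^2/16$. Two frames are always at squared distance at most $8$. Hence
$$\mathbb E\|F_m-F_m^*\|_{\mathrm F}^2\le8\cdot4^{-m}+\zeta^2/2\le\zeta^2.\qquad∎$$

*Proof of Theorem 5.2.* Choose a frame $F$ whose span contains $a$ and $a'$. Write $a=Fu$ and $a'=Fu'$, so that $|u|=|u'|=L$. Extend the coupling of Lemma F.1 to a joint law of $(U,F^*)$.

Given an output $(U^*,Y^*)$ of the Haar mechanism, draw $U$ from its conditional law given $F^*=U^*F$, and return $(U,Y^*)$. This is the same post-processing for both inputs, so the resulting pair is $(\mu,\delta)$-GDP.

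Integrate the derivative of the density along a segment, and apply Cauchy–Schwarz with the Fisher information bound. This gives
$$\mathrm{TV}\big(p(\cdot|x),p(\cdot|x')\big)\le\frac{|x-x'|}{2\sigma}.$$
On input $a$, the law of $(U,Y^*)$ is therefore within total variation
$$\frac{\mathbb E|(UF-F^*)u|}{2\sigma}\le\frac{L\zeta}{2\sigma}$$
of the output law of the fast mechanism. The same holds for $a'$. Substituting these bounds into Definition 2.1 proves the theorem. ∎

## G Proof of Proposition 6.1

*Proof.* Rescale so that $\sigma=1$.

**Part 1.** This is a Cramér–Rao argument. Assume the error at $a$ is finite. The Gaussian likelihood ratio is differentiable in $L^2$, so we may differentiate the identity $\mathbb E_a\hat a=a$ along a unit tangent vector $e$. By (1), this gives
$$1=\mathbb E\big[\langle\hat a-a,e\rangle\langle Z,Ue\rangle\big]=\mathbb E\big[\langle\hat a-a,e\rangle\langle S,Ue\rangle\big].$$
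Sum over an orthonormal basis of the tangent space and apply Cauchy–Schwarz:
$$(d-1)^2\le\mathbb E|\hat a-a|^2\;\mathbb E|S|^2 .$$
It remains to show that $\mathbb E|S|^2\le d(\mu^2/\Delta^2+o(1))$. For $\mu\le\Delta$, this follows from Theorem 4.4 and the uniform integrability of $K_d^2$. For $\mu>\Delta$, it follows from $\mathbb EK_d^2\le1$.

**Part 2.** Here $\tau\to0$, so Theorem 4.6 gives $\mu=\Delta\eta(0)$. Let $g(y)$ be the scalar score at $x=0$, applied coordinatewise, and put $J_0=\eta(0)^2$.

The vector $\mathbb E[U^\top g(Y)]$ is fixed by every orthogonal map that fixes $a$. It therefore equals $c_da$, where $c_d=\mathbb E[X_1g(Y_1)]/\tau^2$ does not depend on $a$. Thus $\hat a=U^\top g(Y)/c_d$ is unbiased whenever $c_d\ne0$.

At $x=0$ we have $\mathbb Eg=0$, $\mathbb E[gZ]=\mathbb Eg^2=J_0\le1$ and $\mathbb Eg^4\le3$. A change of measure and Cauchy–Schwarz give
$$|\mathbb E_xg-J_0x|\le\sqrt{e^{x^2}-1-x^2}\le x^2e^{x^2/2},\qquad|\mathbb E_xg^2-J_0|\le\sqrt3\,|x|e^{x^2/2}.$$
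The coordinate $X_1$ has variance $\tau^2$, and its even moments are at most those of $\mathcal N(0,\tau^2)$. Hence $c_d=J_0+O(\tau)$ and $\mathbb Eg(Y_1)^2=J_0+O(\tau)$. It follows that
$$\mathbb E|\hat a-a|^2\le\frac{d\,\mathbb Eg(Y_1)^2}{c_d^2}=(1+o(1))\frac d{J_0}=(1+o(1))\frac{d\Delta^2}{\mu^2}.\qquad∎$$
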